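# Counterexamples and a Critical Moment in Dynamic Importance Sampling for Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling along the most likely path to a rare event can fail when the event can occur in several ways. A natural remedy is to recompute the most likely path after every step. We determine which moments this remedy controls, for nondegenerate random walks in $\mathbb R^d$ whose cumulant generating function $\psi$ is everywhere finite. The $p$th moment of the estimator of $E\exp(-nF(S_n/n))$ has the optimal exponential rate for every Lipschitz $F$ if and only if $p\le 1+1/\sigma$, where $\sigma$ is the supremum of the Minkowski asymmetries of the sections of $\psi$. The moment of order $1+1/d$ is always covered. The second moment is covered if and only if $d=1$ or the increments are Gaussian. The same threshold governs the probability of crossing one of finitely many linear boundaries, except possibly at the threshold itself. Rolls of a fair die give probabilities for which the estimator has exponentially increasing or infinite variance. For the fixed-horizon problem we also give a modified estimator, with one path computation per step, all of whose moments have the optimal rate.

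## 1. Introduction

A large deviations analysis identifies the most likely path to a rare event, and since Siegmund [20] it has been standard to simulate under the exponential twist that produces this path. Glasserman and Wang [11] showed that the resulting estimator can be worse than naive simulation. In their examples the process occasionally strays to a region from which the event is best reached in a different way, while the twist continues to aim at the original one.

This diagnosis suggests a cure: at each step, use the twist of the path that is most likely *from the current state*. We call this the *feedback rule*. It was proposed by Dupuis and Wang [8, 9], who proved that efficient dynamic schemes exist, derived the feedback rule formally as their limit, and supported it numerically; see Section 4 of [9]. Blanchet, Leder and Glynn [5] analyze a version of it for the tail of a sum, where no paths compete. Vanden-Eijnden and Weare [21] use it for small noise diffusions and prove efficiency under restrictions on its discontinuities. Bezemek and Heldman [3] note these restrictions and describe the effect of nonsmoothness as an open problem.

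The established general methods avoid the question. They mix over the ways in which the event can occur [19], which may be costly when there are many [17], or they replace the large deviations value function by a smooth subsolution [10, 4]. General necessary and sufficient conditions for efficiency [13] require the large deviations of the likelihood ratio, which are not readily available for a discontinuous rule.

This article determines, for random walks with all exponential moments, how much the feedback rule guarantees. Each increment distribution has a *critical moment* $p^*\in[1+1/d,\,2]$, given by an explicit formula from convex geometry. Moments of lower order have the optimal rate in all the problems we consider, and each moment of higher order fails in some of them. In dimension two or more, $p^*=2$ only for Gaussian increments. The phenomenon found in [11] therefore survives its natural cure for every other distribution in this class, and no fixed-horizon example that is one-dimensional or Gaussian can reveal this. We also show that averaging the recomputed twists restores every moment in the fixed-horizon problem.

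## 2. Problem setting

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$, with partial sums $S_n$ and natural filtration $\mathcal F_n$. Throughout, we assume that $X_1$ is not supported in a hyperplane and that
$$\psi(\theta)=\log E e^{\theta\cdot X_1}<\infty\quad\text{for all }\theta\in\mathbb R^d .$$
Let $I(\beta)=\sup_\theta\{\theta\cdot\beta-\psi(\theta)\}$. Then $I$ is superlinear, and $\nabla\psi$ is a diffeomorphism onto the interior of $\{I<\infty\}$, with inverse $\nabla I$.

A *rule* is a bounded adapted sequence $\vartheta_0,\vartheta_1,\dots$ in $\mathbb R^d$. It defines a measure $Q$ under which, given $\mathcal F_k$, the distribution of $X_{k+1}$ is exponentially twisted by $\vartheta_k$. The likelihood ratio $dP/dQ$ on $\mathcal F_n$ is
$$L_n=\exp\sum_{k<n}\big(\psi(\vartheta_k)-\vartheta_k\cdot X_{k+1}\big).$$

Suppose that $\hat\alpha(x)\ge0$ is unbiased for $\alpha(x)$ under $Q$, and that $-x^{-1}\log\alpha(x)\to\gamma$. For $p>1$, Jensen's inequality gives $E_Q\hat\alpha^p\ge\alpha^p$. We call the estimator *$p$-efficient* if
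$$-x^{-1}\log E_Q[\hat\alpha^p(x)]\to p\gamma .$$
The case $p=2$ is the usual asymptotic efficiency. Criteria based on other moments go back to Sadowsky [18].

The *Minkowski asymmetry* of a convex body $K\subset\mathbb R^d$ is
$$\sigma(K)=\min\{\rho>0:\ c-\rho^{-1}(K-c)\subset K\text{ for some }c\in K\}.$$
It is classical that $1\le\sigma(K)\le d$, that $\sigma(K)=1$ exactly when $K$ has a center of symmetry, and that $\sigma(K)=d$ for a simplex; see [12]. By convexity,
$$p\le 1+1/\sigma(K)\iff pc-(p-1)K\subset K\ \text{ for some }c\in K.\tag{1}$$
A *section* of $\psi$ is a bounded set with nonempty interior of the form $\{\theta:\psi(\theta)\le\ell(\theta)\}$, with $\ell$ affine. Define the *critical moment*
$$p^*=1+\frac1\sigma,\qquad \sigma=\sup\{\sigma(K):K\text{ a section of }\psi\}.$$

Section 3 treats a fixed horizon and Section 4 treats level crossings. The proofs are collected in Section 5.

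## 3. Tail probabilities for sums of random vectors

Let $F:\mathbb R^d\to\mathbb R$ be Lipschitz and consider $\alpha(n)=E\exp(-nF(S_n/n))$. The cost of the most likely continuation from position $y$ at time $t\in[0,1]$ is
$$U(t,y)=\min_\beta\{(1-t)I(\beta)+F(y+(1-t)\beta)\},\qquad U(1,y)=F(y).\tag{2}$$
By Varadhan's lemma, $\alpha(n)$ has rate $\gamma=U(0,0)=\min(I+F)$. For $t<1$, let $\Theta(t,y)$ be the set of $\theta$ for which $\beta=\nabla\psi(\theta)$ attains the minimum in (2). This set is nonempty and uniformly bounded, as we check in Section 5. The feedback rule and its estimator are
$$\vartheta_k\in\Theta(k/n,S_k/n),\qquad \hat\alpha(n)=L_n\exp(-nF(S_n/n)).$$
Ties may be broken in any adapted manner. This is the rule of [9], Section 4.1.

Tail probabilities enter through a penalty. Let $A$ be closed, with $\gamma_A=\inf_AI=\inf_{A^\circ}I<\infty$. Call a Lipschitz $F$ a *penalty for $A$* if it vanishes on $A$ and $\min(I+F)=\gamma_A$. The estimator $L_n\mathbf 1\{S_n/n\in A\}$ is then at most $\hat\alpha(n)$, and its mean has the same rate. It is therefore $p$-efficient whenever $\hat\alpha(n)$ is.

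If the minimizers of $I$ over $A$ are interior to $\{I<\infty\}$, then $F=\kappa\operatorname{dist}(\cdot,A)$ is a penalty for large $\kappa$. Indeed, as $\kappa$ grows the minimizers of $I+F$ approach those points, near which $I$ is Lipschitz, and so they eventually lie in $A$. Keeping $\kappa$ finite keeps the twists bounded near the horizon.

**Theorem 1.** *Let $p>1$.*

(i) *If $p\le p^*$, then $\hat\alpha(n)$ is $p$-efficient for every Lipschitz $F$, however ties are broken.*

(ii) *If $p>p^*$, there is an $F$, the minimum of at most $d+1$ affine functions, such that $I+F$ has a unique minimizer and $\hat\alpha(n)$ is not $p$-efficient, however ties are broken. This remains true if $F$ is made bounded by truncation at sufficiently large levels.*

The failure comes from paths that linger where several continuations are equally likely. The rule then alternates among twists $\theta_i$ on the boundary of a section $K$. The $p$th moment is governed by the reflected twists $pc-(p-1)\theta_i$, and it is under control if $c$ can be chosen to keep all of them in $K$. For $p=2$ and arbitrary $\theta_i$, this requires $K$ to have a center of symmetry. The next result shows how rarely all sections have one.

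**Theorem 2.** (i) *We always have $1+1/d\le p^*\le2$. The lower bound is attained when $X_1$ has independent Poisson$(1)$ coordinates.*

(ii) *$p^*=2$ if and only if $d=1$ or $X_1$ is Gaussian.*

(iii) *If $d\ge2$ and $X_1$ is not Gaussian, then for some $p<2$, and also for $p=2$, the conclusion of Theorem 1(ii) holds with at most three affine functions.*

The loss of efficiency can be severe in an elementary problem. Roll a fair die $n$ times and let $N_n^i$ count the appearances of face $i$. We take $S_n=(N^1_n,\dots,N^5_n)$ and $y_6=1-y_1-\dots-y_5$. The probability that some face appears at most $n/12$ times has rate $\gamma\approx0.0296$. For large $\kappa$, a penalty for this event is $F(y)=\kappa(\min_iy_i-1/12)^+$.

**Proposition 1.** *For all sufficiently large $\kappa$, the feedback rule in this example satisfies*
$$\liminf_{n\to\infty}\frac1n\log E_Q\big[L_n^2;\ \min_iN^i_n\le n/12\big]>0.02 .$$

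Thus the variance grows exponentially, whereas that of naive simulation tends to zero.

There is an alternative that also needs only one solution of (2) per step. It solves the problem from a slightly displaced state and averages the results. With $\varepsilon=n^{-1/5}$ and $\vartheta_0=0$, set
$$\vartheta_{k+1}=(1-\varepsilon)\vartheta_k+\varepsilon\zeta_k,\qquad \zeta_k\in\Theta(k/n,\ S_k/n-\varepsilon\vartheta_k).\tag{3}$$
Let $\hat\beta(n)=L_n\exp(-nF(S_n/n))$, generated under this rule.

**Theorem 3.** *For every Lipschitz $F$, the estimator $\hat\beta(n)$ is $p$-efficient for all $p>1$.*

**Remarks.** (a) Theorem 1(i) makes no assumption on the set where $U$ fails to be differentiable. With Theorem 2 it shows, for example, that the feedback rule repairs the two-sided normal counterexample in Section 3 of [11].

(b) Three competing paths are needed for the variance to fail. The proof of Theorem 1(i) uses $p\le p^*$ only to find $c$ with $pc-(p-1)\Theta\subset K$, for a section $K\supset\Theta$. If $\Theta$ never has more than two points, their midpoint serves for $p=2$.

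(c) Apply the von Bahr–Esseen inequality [22] with $p=1+1/d$. The average of $N$ replications of $\hat\alpha(n)$ then exceeds a fixed relative error with probability at most $e^{o(n)}N^{-1/d}$. Subexponentially many replications therefore suffice, even in Proposition 1. This complements Bai, Huang, Lam and Zhao [2], who show for static twists that the variance can be too pessimistic a criterion.

(d) The analysis of (3) uses sup-convolution [15], and the update resembles the online Frank–Wolfe method [14]. That smoothing can yield efficiency is known from [10]. The point of (3) is that the smoothed function is never computed and the competing paths are never listed.

(e) Theorem 1(ii) concerns expectations. We do not claim that $p^*$ is the exact threshold for every distribution if only the events $\{S_n/n\in A\}$ are allowed. It is exact for the probabilities considered next.

## 4. Level crossing probabilities

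Fix $a_i\in\mathbb R^d$ and $b_i\in\mathbb R$, $i=1,\dots,r$, with $a_i\cdot EX_1<b_i$ and $P(a_i\cdot X_1>b_i)>0$. Let
$$T=\inf\{n:\ a_i\cdot S_n-b_in>x\text{ for some }i\},\qquad\alpha(x)=P(T<\infty).$$
The case $r=2$ is the problem of [11], Section 4. Let $\gamma_i>0$ solve $\psi(\gamma_ia_i)=\gamma_ib_i$, and put
$$\theta_i=\gamma_ia_i,\qquad Z^i_n=\theta_i\cdot S_n-n\psi(\theta_i).\tag{4}$$
Boundary $i$ is crossed when $Z^i_n>\gamma_ix$. Any nonzero $\theta_i$ and positive $\gamma_i$ arise in this way. The Cramér–Lundberg estimates ([1], Chapter XIII) give a constant $c_0>0$ with
$$c_0e^{-z}\le P(\sup_nZ_n^i>z)\le e^{-z},\qquad z\ge0.\tag{5}$$
Hence $\alpha(x)$ is of exact order $e^{-\gamma x}$, where $\gamma=\min_i\gamma_i$.

Call $i$ a *leader* at time $k$ if it maximizes $Z^i_k-\gamma_ix$. By (5), a leader is a boundary whose crossing is currently most likely on the exponential scale. The feedback rule takes $\vartheta_k=\theta_i$ for a leader $i$, and the estimator is $\hat\alpha(x)=L_T\mathbf 1\{T<\infty\}$.

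**Theorem 4.** (i) *If $1<p<p^*$, then $\hat\alpha(x)$ is $p$-efficient for every such family of boundaries. If a single index attains $\min_i\gamma_i$, then moreover*
$$\limsup_{x\to\infty}E_Q[\hat\alpha^p(x)]/\alpha^p(x)<\infty .$$

(ii) *If $p>p^*$, there is a family of at most $d+1$ boundaries, with a single index attaining $\min_i\gamma_i$, for which $\hat\alpha(x)$ is not $p$-efficient. Indeed, no rule with values in $\{\theta_1,\dots,\theta_r\}$ is $p$-efficient for this family. If $d\ge2$, $X_1$ is not Gaussian and $p=2$, three boundaries suffice.*

By part (ii), the difficulty cannot be removed by recomputing less often or by switching twists more reluctantly. We make no claim at $p=p^*$ for this infinite-horizon problem.

For an example, return to the die. Fix $0<a<1/6$ and let $T$ be the first $n$ with $\min_iN^i_n<an-x$. Here every $\gamma_i$ equals the positive root $\gamma$ of $(5+e^{-\gamma})e^{a\gamma}=6$.

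**Proposition 2.** *In this example, $E_Q[\hat\alpha^p(x)]=\infty$ for all sufficiently large $x$ whenever $p>1$ and*
$$5+e^{(p-1)\gamma}>e^{p\gamma/6}(5+e^{-\gamma}).\tag{6}$$
*For every $a$, condition (6) holds at $p=2$ and at some $p<2$. For every $p>6/5$, it holds when $a$ is small enough.*

Since $d=5$, Theorem 4(i) shows that the same estimator is $p$-efficient for all $1<p<6/5$.

## 5. Proofs

Fix $p>1$ and write
$$G(m,\theta)=\psi(m-(p-1)\theta)+(p-1)\psi(\theta).$$
Given a rule $\vartheta_k$ and deterministic vectors $m_k$, let $\hat Q$ be the measure defined by the rule $m_k-(p-1)\vartheta_k$. Changing measure from $Q$ to $P$ and then to $\hat Q$ gives, for $\mathcal F_n$-measurable $Y\ge0$,
$$E_Q[L_n^pY]=E_{\hat Q}\Big[Y\exp\sum_{k<n}\big(G(m_k,\vartheta_k)-m_k\cdot X_{k+1}\big)\Big].\tag{7}$$
For a constant twist and $p=2$, this device appears in [11]. We use it to prove an upper and a lower bound. The letter $C$ denotes constants that may change from line to line.

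**Lemma 1.** *Let $V$ be a compact metric space. Let $U(v,t,y)$ be continuous on $V\times[0,1]\times\mathbb R^d$ and Lipschitz in $(t,y)$, uniformly in $v$. For $t<1$, let $\Theta(v,t,y)$ be nonempty subsets of $\{|\theta|\le M\}$ whose graph is closed relative to $\{t<1\}$. Suppose that for $0<t<1$ and $\theta\in\Theta(v,t,y)$,*
$$U(v,t+s,y+z)\le U(v,t,y)+s\psi(\theta)-\theta\cdot z+o(|s|+|z|).\tag{8}$$
*For each $n$, take any $v_n\in V$ and any rule with $\vartheta_k\in\Theta(v_n,k/n,S_k/n)$ for $k<n$. Put*
$$Y_n=L_n\exp\{nU(v_n,0,0)-nU(v_n,1,S_n/n)\}.$$
*If $p\le p^*$, then $\limsup_n n^{-1}\log E_QY_n^p\le0$.*

**Proof.** Passing to a subsequence, we may assume $v_n\to v$. Fix $\varepsilon>0$.

*Step 1: a consequence of (1).* Let $\Theta\subset\{|\theta|\le M\}$ be nonempty and compact, and let $H(m)=\max_{\theta\in\Theta}G(m,\theta)$. Suppose that $I(\beta)<\infty$ and that $\psi(\theta)-\theta\cdot\beta\le\rho$ on $\Theta$. We claim that
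$$\inf_m\{H(m)-m\cdot\beta\}\le p\rho.\tag{9}$$
Let $\beta_0=EX_1$ and, for $0<s<1$, put
$$\beta_s=(1-s)\beta+s\beta_0,\qquad\rho_s=\rho+s(1+M|\beta-\beta_0|),\qquad \ell(\theta)=\theta\cdot\beta_s+\rho_s .$$
The set $K=\{\psi\le\ell\}$ is bounded, because $\beta_s$ is interior to $\{I<\infty\}$. It contains $\Theta$ in its interior, so it is a section. Take $c$ as in (1) and $m=pc$. For $\theta\in\Theta$,
$$G(m,\theta)\le\ell(pc-(p-1)\theta)+(p-1)\ell(\theta)=m\cdot\beta_s+p\rho_s .$$
Also $H(m)\ge m\cdot\beta_0$, since $\psi(\theta)\ge\theta\cdot\beta_0$. Thus $(1-s)(H(m)-m\cdot\beta)\le p\rho_s$. Letting $s\downarrow0$ proves (9).

*Step 2: choosing $m$ along a path.* Let $\phi$ be absolutely continuous, with $\phi(0)=0$ and $J(\phi)=\int_0^1I(\phi')\,dt<\infty$. Then $u(t)=U(v,t,\phi(t))$ is absolutely continuous. At any $t\in(0,1)$ where both are differentiable, we may apply (8) with $s$ of either sign. This gives
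$$\psi(\theta)-\theta\cdot\phi'(t)=u'(t)\quad\text{for every }\theta\in\Theta(v,t,\phi(t)).$$
Let $H(t,m)$ be the maximum of $G(m,\cdot)$ over $\Theta(v,t,\phi(t))$. It is continuous in $m$, and it is bounded and upper semicontinuous in $t$.

Take a dense sequence $m^1,m^2,\dots$ in $\mathbb R^d$. The functions $g_j(t)=H(t,m^j)-m^j\cdot\phi'(t)$ are integrable, and (9) gives $\inf_jg_j\le pu'$ almost everywhere. By monotone convergence,
$$\int_0^1\min_{j\le N}g_j\,dt<p(u(1)-u(0))+\varepsilon$$
for some $N$. A measurable minimizing index agrees with a step function outside a set of arbitrarily small measure. Hence there is a step function $m(t)$, constant on finitely many intervals $(t_{j-1},t_j]$, with
$$\int_0^1\big[H(t,m(t))-m(t)\cdot\phi'(t)\big]dt<p(u(1)-u(0))+\varepsilon.\tag{10}$$

*Step 3: a tube around the path.* Let $\phi_n(t)=S_{\lfloor nt\rfloor}/n$ and $m_k=m((k+1)/n)$. Let $H_\delta(t)$ be the supremum of $G(m(t),\theta)$ over $\theta\in\Theta(v',t',y')$, where $v'$, $t'$ and $y'$ are at distance less than $\delta$ from $v$, $t$ and $\phi(t)$. These functions are measurable and uniformly bounded. Since the graph is closed, they decrease to $H(t,m(t))$ for $t<1$ as $\delta\downarrow0$.

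On $\{\|\phi_n-\phi\|_\infty<\delta\}$, for large $n$,
$$\sum_{k<n}G(m_k,\vartheta_k)\le n\int_0^1H_\delta\,dt+C,\qquad\sum_{k<n}m_k\cdot X_{k+1}\ge n\int_0^1m\cdot\phi'\,dt-C\delta n,$$
and
$$U(v_n,1,S_n/n)-U(v_n,0,0)\ge u(1)-u(0)-C\delta .$$
Here $C$ depends on $m(\cdot)$ but not on $\delta$. By (7) and (10), there is $\delta=\delta(\phi)>0$ such that, for large $n$,
$$E_Q[Y_n^p;\ \|\phi_n-\phi\|_\infty<\delta]\le e^{2\varepsilon n}.$$

*Step 4: covering.* Under $P$, the integrand of $E_QY_n^p$ is $Y_n^p/L_n\le\exp(C\sum_{k\le n}(1+|X_k|))$. Its second moment is at most $e^{C_1n}$ for some $C_1>0$. By Mogulskii's theorem ([7], Theorem 5.1.2), $\phi_n$ satisfies under $P$ a large deviations principle in the supremum norm, with good rate function $J$.

Cover the compact set $\{J\le C_1+1\}$ by finitely many tubes from Step 3. The probability that $\phi_n$ lies in none of them is at most $e^{-(C_1+1)n+o(n)}$. By the Cauchy–Schwarz inequality, the contribution of that event tends to zero. The limit superior is thus at most $2\varepsilon$. $\square$

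**Lemma 2.** *If $p>p^*$, there are distinct nonzero $\theta_1,\dots,\theta_r$ with $r\le d+1$, probability weights $w_i$, and $\lambda>0$ with the following property. Put $c=\sum w_i\theta_i$ and $\bar Z_n=\sum w_iZ^i_n$, with $Z^i_n$ as in (4). For every rule with values in $\{\theta_1,\dots,\theta_r\}$ and every $B\in\mathcal F_n$,*
$$E_Q[L_n^pe^{p\bar Z_n};B]\ge e^{\lambda n}\hat Q(B),\tag{11}$$
*where $\hat Q$ is defined with $m_k=pc$.*

**Proof.** Choose a section $K=\{\psi\le\ell\}$ with $p>1+1/\sigma(K)$. For $\theta\in\partial K$, let
$$O_\theta=\{c\in K:\ pc-(p-1)\theta\notin K\}.$$
These sets are open in $K$. They cover $K$ by (1), since $K$ is the convex hull of its boundary.

We now use the fixed point argument of Browder [6]. Take a finite subcover $O_{\theta_i}$ and a subordinate continuous partition of unity $w_i(\cdot)$. By Brouwer's theorem, the map $c\mapsto\sum w_i(c)\theta_i$ has a fixed point $c$. Thus $c$ is a convex combination of points $\theta_i$ for which $c\in O_{\theta_i}$. By Carathéodory's theorem, we can write $c=\sum w_i\theta_i$ using at most $d+1$ of them.

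For these points $\psi(\theta_i)=\ell(\theta_i)$, while $\psi>\ell$ at $pc-(p-1)\theta_i$. Hence
$$G(pc,\theta_i)>p\ell(c)=p\sum_jw_j\psi(\theta_j)\quad\text{for every }i.$$
The strict inequality between the outer terms persists under small changes of the $\theta_i$, with the weights fixed and $c=\sum w_i\theta_i$. We may therefore take the points distinct and nonzero. Let $\lambda$ be the smallest gap and apply (7). $\square$

**Proof of Theorem 1.** Let $M$ be a Lipschitz constant for $F$. For $t<1$, the minimum in (2) is attained because $I$ is superlinear and lower semicontinuous. A minimizer $\beta$ also minimizes the convex function $I+M|\cdot-\beta|$. So $I$ has a subgradient $\theta$ at $\beta$ with $|\theta|\le M$, and $\beta=\nabla\psi(\theta)$.

The minimum may therefore be restricted to the compact set $\mathcal B=\nabla\psi(\{|\theta|\le M\})$, near which $I$ is smooth. It follows that $U$ is Lipschitz and that $\Theta$ is nonempty and bounded by $M$, with closed graph. Keeping the endpoint of the optimal path fixed gives
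$$U(t+s,y+z)-U(t,y)\le(1-t-s)\,I\Big(\frac{(1-t)\beta-z}{1-t-s}\Big)-(1-t)I(\beta).\tag{12}$$
Since $\nabla I(\beta)=\theta$ and $\theta\cdot\beta-I(\beta)=\psi(\theta)$, this implies (8). Lemma 1, with $V$ a single point, applies to $Y_n=e^{\gamma n}\hat\alpha(n)$. Together with Jensen's inequality, it proves (i).

For (ii), take the points of Lemma 2. Put $\rho=\lambda/(2p)$, $\gamma_1=1$ and $\gamma_i=1+\rho$ for $i>1$, and let
$$F(y)=\min_i\{\gamma_i+\psi(\theta_i)-\theta_i\cdot y\}.$$
For the $i$th affine function, the unique minimizer in (2) is $\nabla\psi(\theta_i)$. Hence
$$U(t,y)=\min_i\{\gamma_i+t\psi(\theta_i)-\theta_i\cdot y\}.$$
The feedback rule takes values in $\{\theta_1,\dots,\theta_r\}$, the rate is $\gamma=1$, and $I+F$ has a unique minimizer. Also $-nF(S_n/n)\ge\bar Z_n-(1+\rho)n$.

Let $B=\{\max_{k\le n}|S_k|\le Rn\}$. By Markov's inequality, we can choose $R$ so that $\hat Q(B)\ge1/2$ for all $n$ and all rules with values in $\{\theta_1,\dots,\theta_r\}$. Then (11) gives
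$$E_Q[\hat\alpha^p(n);B]\ge\tfrac12\exp(-pn+\lambda n/2),$$
so the estimator is not $p$-efficient. On $B$, the rule and the estimator depend only on the values of $F$ in a fixed bounded set, because all minimizers lie in $\mathcal B$. Truncation preserves the Lipschitz constant, and at large levels it preserves those values. The bound therefore holds for the truncated function as well. $\square$

**Proof of Theorem 2.** The bounds in (i) follow from $1\le\sigma(K)\le d$. In the Poisson case, the sets
$$K_\rho=\Big\{\theta:\sum_j(e^{\theta_j}-1-\theta_j)\le\rho\Big\}$$
are sections. The set $K_\rho/\rho$ contains the simplex $\{\theta:\ \theta_j\le0\text{ for all }j,\ -\sum\theta_j\le1\}$. It converges to that simplex as $\rho\to\infty$, since on $K_\rho$ we have $\theta_j\le O(\log\rho)$ and $-\sum\theta_j\le\rho+d$. The inclusion in (1) passes to the limit, so $\sigma=d$.

For (ii), the sections are intervals if $d=1$ and ellipsoids if $X_1$ is Gaussian. In both cases $p^*=2$. Conversely, suppose that $d\ge2$ and that every section has a center of symmetry.

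Fix $\theta_0$ and choose linear coordinates in which the Hessian of $\psi$ at $\theta_0$ is the identity. For unit vectors $u$, let $\Gamma(u)=D^3\psi(\theta_0)[u,u,u]$. The translated section
$$\{z:\ \psi(\theta_0+z)-\psi(\theta_0)-\nabla\psi(\theta_0)\cdot z\le\delta^2/2\}$$
has radial function $\delta-\delta^2\Gamma(u)/6+O(\delta^3)$, uniformly in $u$. Its support function therefore satisfies
$$s_\delta(u)=\delta-\delta^2\Gamma(u)/6+o(\delta^2),$$
because the direction of the point maximizing $u\cdot z$ tends to $u$.

Central symmetry means that $s_\delta(u)-s_\delta(-u)$ is linear in $u$. Thus $\Gamma$ is a pointwise limit of linear functions on the unit sphere, and so it is linear there. Using subscripts for partial derivatives, we conclude that at every point, in any linear coordinates,
$$\psi_{ijk}=A_i\psi_{jk}+A_j\psi_{ik}+A_k\psi_{ij}\tag{13}$$
for some vector $(A_1,\dots,A_d)$. This says that the cubic form of the graph of $\psi$ vanishes, and the Maschke–Pick–Berwald theorem [16] implies that the graph is a quadric. We include the short computation.

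Let $(\psi^{jk})$ be the inverse Hessian and let $g=(\det D^2\psi)^{-1/(d+2)}>0$. Contracting (13) with $\psi^{jk}$ gives $A_i=-g_i/g$. Hence
$$g\psi_{ijk}+g_i\psi_{jk}+g_j\psi_{ik}+g_k\psi_{ij}=0.\tag{14}$$
Differentiate in the $l$th coordinate, and subtract the same identity with $k$ and $l$ exchanged. The result is
$$g_{il}\psi_{jk}+g_{jl}\psi_{ik}-g_{ik}\psi_{jl}-g_{jk}\psi_{il}=0 .$$
Contracting with $\psi^{jk}$ shows that $g_{il}=\omega\psi_{il}$ for a smooth function $\omega$. Symmetry of $g_{ilk}$ then gives $\omega_k\psi_{il}=\omega_i\psi_{kl}$, and contracting with $\psi^{il}$ gives $(d-1)\omega_k=0$. So $\omega$ is constant and $g=\omega\psi+\ell$, with $\ell$ affine.

Suppose $\omega\ne0$. Then (14) says that all third derivatives of $g^2$ vanish. Restrict $g$ to a line through the origin. There $g''\neq0$, so $q=g^2$ is a positive nonconstant polynomial of degree at most two. It therefore has two simple nonreal zeros. On the other hand, the moment generating function is entire, so $g'=\omega\psi'+\text{constant}$ extends meromorphically to $\mathbb C$. The identity $(g')^2=(q')^2/(4q)$ then exhibits the square of a meromorphic function with a simple pole, which is impossible.

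Hence $\omega=0$. Now $g$ is affine and positive on $\mathbb R^d$, and so it is constant. By (14), $\psi$ is quadratic and $X_1$ is Gaussian.

For (iii), some linear functional of $X_1$ is not normal. So there is a linear map $\Pi$ onto $\mathbb R^2$ for which $\Pi X_1$ is not Gaussian. By (ii), the critical moment of $\Pi X_1$ is less than 2. Apply Lemma 2 to $\Pi X_1$, for any $p$ above that moment, and map the resulting points back by $\Pi^\top$. This gives (11) for $X_1$ with $r\le3$. The proof of Theorem 1(ii) now applies. $\square$

Both die examples use the following observation. Let $D_k=\sum_{i=1}^6(N^i_k-k/6)^2$. Suppose that under $\hat Q$, at each roll, one of the least frequent faces has probability at least $1/6$ and the other five are equally likely. The roll is then a mixture of a uniform roll and that face, so the conditional mean of $D_{k+1}-D_k$ is at most $5/6$. The maximal inequality for the nonnegative supermartingale $D_k+n-k$, $k\le n$, gives
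$$\hat Q(\max_{k\le n}D_k\ge z)\le n/z.\tag{15}$$

**Proof of Proposition 1.** Let $h(q)$ be the relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(1/6)$. Given that face $i$ has frequency $q$, the rate $I$ is minimized by making the other five frequencies equal. At $t=k/n$, problem (2) therefore reduces to
$$\min_i\min_q\big\{(1-t)h(q)+\kappa\big(N^i_k/n+(1-t)q-1/12\big)^+\big\}.$$
Put $q_k=(1/12-\min_iN^i_k/n)/(1-t)$, and suppose that $0<q_k<1/6$ and $\kappa>|h'(q_k)|$. For a least frequent face, the inner minimum is attained only at $q_k$. The inner minimum is nondecreasing in the count, and strictly increasing near the least count. So the feedback rule gives probability $q_k$ to a least frequent face and $(1-q_k)/5$ to each other face.

Fix $\tau<1/2$ and let $n'=\lfloor\tau n\rfloor$. On $B=\{\max_{k\le n'}D_k<n^{3/2}\}$ we have, uniformly in $k\le n'$,
$$q_k=q(k/n)+o(1),\qquad q(t)=\frac{1-2t}{12(1-t)} .$$
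If $\kappa>|h'(q(\tau))|$, the description above thus applies on $B$ for large $n$.

Let $\hat Q$ give the faces probabilities inversely proportional to those under $Q$ until $D_k$ first reaches $n^{3/2}$, and uniform probabilities afterwards. Then $\hat Q(B)\to1$ by (15). Direct calculation gives
$$E_Q[L_{n'}^2;B]=E_{\hat Q}\Big[\prod_{k<n'}\chi(q_k);B\Big],\qquad\chi(q)=\frac1{36}\Big(\frac1q+\frac{25}{1-q}\Big).$$

At time $n'$, some face has appeared at most $n/12$ times. The event occurs if that face never appears again, so its conditional probability under $P$ is at least $(5/6)^{n-n'}$. By the conditional Jensen inequality, the limit inferior in the proposition is at least
$$\int_0^\tau\log\frac{4(3-5t)(1-t)}{(1-2t)(11-10t)}\,dt-2(1-\tau)\log\frac65 .$$
As $\tau\uparrow1/2$, this tends to
$$\tfrac65\log2+\tfrac15\log3+\log5-\tfrac{11}{10}\log11=0.0232\ldots.$$
Choose $\tau$ close to $1/2$, and then $\kappa$ large. $\square$

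**Proof of Theorem 3.** We need two properties of $U$. For $\theta\in\Theta(t,y)$ and all $z$,
$$U(t,y+z)\le U(t,y)-\theta\cdot z+C_0|z|^2/(1-t).\tag{16}$$
When $|z|/(1-t)$ is small, this follows from (12) and the smoothness of $I$ near $\mathcal B$. Otherwise it follows from the Lipschitz bound. Also, convexity of $I$ gives
$$U(t,y)\le sI(\beta)+U(t+s,y+s\beta),\qquad 0<s\le1-t.\tag{17}$$

Define
$$f_k(\mu)=\varepsilon^{-1}U(k/n,S_k/n-\varepsilon\mu)-|\mu|^2/2,\qquad W_k=\varepsilon\max_\mu f_k(\mu).$$
Let $\mu_k$ be a maximizer, and put $e_k=|\vartheta_k-\mu_k|$, $\xi_k=1+|X_{k+1}|$ and $\Xi=\sum_{k<n}\xi_k\ge n$. Note that $|\vartheta_k|\le M$ and $1/(\varepsilon n)=\varepsilon^4$. The Lipschitz property gives
$$|\mu_k|\le2M,\quad W_0\ge\gamma,\quad W_n\le F(S_n/n)+\varepsilon M^2/2,\quad\sup|f_{k+1}-f_k|\le C\varepsilon^4\xi_k.\tag{18}$$

We first show that $\vartheta_k$ tracks $\mu_k$. Let $n'=\lfloor(1-4C_0\varepsilon)n\rfloor$. For $k<n'$ and $\zeta\in\Theta(k/n,S_k/n-\varepsilon\mu)$, (16) gives
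$$f_k(\nu)\le f_k(\mu)+(\zeta-\mu)\cdot(\nu-\mu)-|\nu-\mu|^2/4.\tag{19}$$
Thus $f_k+|\cdot|^2/4$ is concave, and consequently
$$f_k(\nu)\le f_k(\mu_k)-|\nu-\mu_k|^2/4.\tag{20}$$
From (18) and (20) we get $|\mu_{k+1}-\mu_k|^2\le C\varepsilon^4\xi_k$. From (19) and (20) we get $(\zeta_k-\vartheta_k)\cdot(\mu_k-\vartheta_k)\ge e_k^2/2$. Hence (3) gives $|\vartheta_{k+1}-\mu_k|^2\le(1-\varepsilon)e_k^2+4M^2\varepsilon^2$, and so
$$e_{k+1}^2\le(1-\varepsilon)e_k^2+C\varepsilon^2\xi_k .$$
Summation yields $\sum_{k<n'}e_k^2\le C\varepsilon\Xi$. By the Cauchy–Schwarz inequality, $\sum_{k<n'}e_k\le C\varepsilon^{1/2}\Xi$.

Next we bound the likelihood ratio. Put $\beta=\nabla\psi(\mu_k)$, evaluate $f_{k+1}$ at $\mu_k+\varepsilon^4(X_{k+1}-\beta)$, and use (17) with $s=1/n$. This gives
$$n(W_{k+1}-W_k)\ge\psi(\mu_k)-\mu_k\cdot X_{k+1}-\varepsilon^4|X_{k+1}-\beta|^2/2 .$$
Therefore $\Delta_k=\psi(\vartheta_k)-\vartheta_k\cdot X_{k+1}-n(W_{k+1}-W_k)$ satisfies
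$$\Delta_k\le Ce_k\xi_k+C\varepsilon^4\xi_k^2 .$$
By (18), it also satisfies $\Delta_k\le C\xi_k$. Use the first bound when $k<n'$ and $\xi_k\le\varepsilon^{-1/4}$, and the second otherwise. Summing and using (18), we obtain
$$\log\hat\beta(n)+\gamma n\le C\sum_{k<n}\xi_k\big(\varepsilon^{1/4}+\mathbf 1\{\xi_k>\varepsilon^{-1/4}\}\big).$$
The conditional distribution of $X_{k+1}$ under $Q$ has density at most $e^{C\xi_k}$ with respect to its distribution under $P$. By dominated convergence,
$$E_Q\big[\exp\{pC\xi_k(\varepsilon^{1/4}+\mathbf 1\{\xi_k>\varepsilon^{-1/4}\})\}\mid\mathcal F_k\big]\le1+o(1),$$
uniformly in $k$ and in the past. Hence $E_Q\hat\beta^p(n)\le e^{-p\gamma n+o(n)}$. $\square$

**Proof of Theorem 4.** For (i), continue the rule past $T$ and put
$$Y_n=L_n\exp\{\gamma x+\max_i(Z^i_n-\gamma_ix)\}.$$
Apply Lemma 1 with
$$V=\{v\in[0,\infty]^r:\min_iv_i=0\},\qquad U(v,t,y)=\min_i\{v_i+t\psi(\theta_i)-\theta_i\cdot y\},$$
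with $\Theta$ the set of minimizing $\theta_i$, and with $v_n$ having coordinates $(\gamma_i-\gamma)x/n$. The lemma allows an arbitrary sequence $v_n$. So for every $\varepsilon>0$ there is $C_\varepsilon\ge1$ such that
$$E_QY_n^{p^*}\le C_\varepsilon e^{\varepsilon n}\quad\text{for all }n\text{ and }x.\tag{21}$$

The increment of $\max_i(Z^i_n-\gamma_ix)$ is at least that of the chosen leader, which is the increment of $-\log L_n$. Thus $Y_n\ge1$, and so $L_n\ge e^{-\gamma x}$ on $\{T>n\}$. Strict convexity gives $\eta=\min_i\{\psi(\theta_i)/2-\psi(\theta_i/2)\}>0$. Therefore
$$Q(T>n)\le e^{\gamma x/2}E_QL_n^{1/2}\le e^{\gamma x/2-\eta n}.\tag{22}$$

On $\{T=n\}$ we have $L_T\le e^{-\gamma x}Y_n$. Let $s=1-p/p^*$ and $\varepsilon<s\eta/2$. For any event $B$, Hölder's inequality and (21) give
$$e^{p\gamma x}E_Q[\hat\alpha^p;B]\le\sum_{n\ge1}C_\varepsilon e^{\varepsilon n}Q(B,\,T=n)^s\le Cx\,e^{\varepsilon\gamma x/\eta}Q(B)^s+o(1).\tag{23}$$
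In the last step we split the sum at $n=\gamma x/\eta$ and used (22) for the tail. Taking $B$ to be the whole space and $\varepsilon$ small proves $p$-efficiency.

Suppose now that $\gamma_1<\gamma_i$ for all $i>1$. Let $B$ be the event that some $i>1$ is ever a leader. Until that happens, $Q$ agrees with the measure twisted by $\theta_1$, under which $\exp(Z^i_n-Z^1_n)$ is a martingale with mean 1. Hence
$$Q(B)\le\sum_{i>1}e^{-(\gamma_i-\gamma_1)x},$$
and the right side of (23) tends to zero for small $\varepsilon$. Off $B$, the first boundary is crossed at time $T$ and $L_T=\exp(-Z_T^1)\le e^{-\gamma x}$. With (5), this completes the proof of (i).

For (ii), take the points of Lemma 2, with $\gamma_1=1$ and $\gamma_i=1+\rho$ for $i>1$. Consider any rule with values in $\{\theta_1,\dots,\theta_r\}$. Markov's inequality gives $\hat Q(T\le n)\le Cn/x$, with $C$ independent of the rule and of $\rho>0$. Set $\delta=1/(2C)$ and $n=\lfloor\delta x\rfloor$.

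On $\{T>n\}$, (5) gives
$$E_Q[\hat\alpha\mid\mathcal F_n]=L_nP(T<\infty\mid\mathcal F_n)\ge c_0L_ne^{\bar Z_n-(1+\rho)x}.$$
By the conditional Jensen inequality and (11),
$$E_Q\hat\alpha^p(x)\ge c_0^p\,e^{-p(1+\rho)x}\,e^{\lambda n}\,\hat Q(T>n).\tag{24}$$
Here $\hat Q(T>n)\ge1/2$. With $\rho=\lambda\delta/(2p)$, the right side is at least a constant times $e^{-px+\lambda\delta x/2}$, whereas $\gamma=1$. So the estimator is not $p$-efficient. The claim about three boundaries follows from the projection used for Theorem 2(iii). $\square$

**Proof of Proposition 2.** Here $Z_n^i=\gamma(an-N^i_n)$, and the leaders are the least frequent faces. With equal weights, $c=0$ and $\bar Z_n=\gamma(a-1/6)n$. Under $\hat Q$, the chosen leader has relative weight $e^{(p-1)\gamma}$ and every other face has weight 1. Direct calculation shows that (11) holds with equality, with
$$e^\lambda=e^{p\gamma(a-1/6)}\,e^{-(p-1)a\gamma}\,\frac{5+e^{(p-1)\gamma}}6=e^{-p\gamma/6}\,\frac{5+e^{(p-1)\gamma}}{5+e^{-\gamma}} .$$
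Thus (6) says that $\lambda>0$. The derivation of (24) applies for every $n$, with $\gamma$ in place of $1+\rho$. It therefore suffices to show that $\hat Q(T=\infty)>0$.

If $2^j\le T<2^{j+1}$, then $D_T\ge(x+(1/6-a)2^j)^2$. By (15),
$$\hat Q(T<\infty)\le\sum_{j\ge0}\frac{2^{j+1}}{(x+(1/6-a)2^j)^2},$$
which is less than 1 for large $x$. Letting $n\to\infty$ in (24) shows that the moment is infinite.

At $p=2$, condition (6) is equivalent to $\sinh(5\gamma/6)>5\sinh(\gamma/6)$, which holds for all $\gamma>0$. By continuity, (6) also holds for some $p<2$. Finally, $\gamma\to\infty$ as $a\downarrow0$, and (6) holds for large $\gamma$ whenever $p-1>p/6$. $\square$
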